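\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\MI}{\mathcal I}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Logarithmic Sobolev inequalities by matching heights]{One--dimensional logarithmic Sobolev inequalities for Cauchy--type and inverse Gamma densities by matching heights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.}
We give a short, self-contained proof of the logarithmic Sobolev inequality of Furioli, Pulvirenti, Terraneo and Toscani for the Cauchy-type density $C_\beta(1+x^2)^{-\beta}$ on $\R$, with weight $(1+x^2)^\alpha$. The constants are theirs, and the range $1<\alpha<2\beta$ contains their range $1<\alpha<\beta$. We scale two functions to have the same maximum and pair the points where they have the same height. The inequality then follows from Taylor's formula and from the fact that the area under a probability density is one. No diffusion equation, mass transport or earlier functional inequality is used. The same argument gives their logarithmic Sobolev inequality for inverse Gamma densities.}
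\end{center}
\medskip

\section{Introduction}

The subject of this note is a weighted logarithmic Sobolev inequality on the line for the Cauchy-type probability densities
\begin{equation}\label{cau}
f_\beta(x)=\frac{C_\beta}{(1+x^2)^\beta},\qquad x\in\R,\quad \beta>\frac12 .
\end{equation}
Given a random variable $X$ with values in an interval $\MI$, and a bounded function $\phi$ on $\MI$, we write
\[
\Ent\left[\phi^2(X)\right]=E\left\{\phi^2(X)\log\phi^2(X)\right\}-E\left\{\phi^2(X)\right\}\log E\left\{\phi^2(X)\right\}.
\]
A logarithmic Sobolev inequality with weight $w\ge0$ and constant $\rho>0$ is the bound
\begin{equation}\label{LS}
\Ent\left[\phi^2(X)\right]\le\frac2\rho\,E\left\{w(X)[\phi'(X)]^2\right\}
\end{equation}
for all bounded $\phi\in C^1(\MI)$. The right-hand side is allowed to be infinite. For the standard Gaussian density, \eqref{LS} holds with $w=1$ and $\rho=1$ by the theorem of Gross \cite{Gro}.

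For the densities \eqref{cau} with $\beta>1$, Bobkov and Ledoux \cite{BL09} obtained \eqref{LS} with $w=(1+x^2)^2$ and $\rho=2\beta-2$. Furioli, Pulvirenti, Terraneo and Toscani \cite[Theorem 7]{FPTT} reached the weights $(1+x^2)^\alpha$, for $1<\alpha<\beta$, with the explicit constants \eqref{rho} below. This is the result that we prove again here. The Chernoff and Wirtinger inequalities of \cite{FPTT} are independent of it and will not be discussed.

The smallest possible growth of the weight is $x^2\log|x|$. It was obtained, without explicit constants, by Cattiaux, Guillin and Wu \cite{CGW}; see also Saumard \cite{Sau}. More recently Huguet \cite{Hug} found the optimal constant in dimension one for a weight with this growth.

The proofs in \cite{FPTT} and \cite{Hug} verify a convexity condition and then appeal to the theorem of Bakry and \'Emery \cite{BE}, which rests on differentiating the entropy twice along a diffusion semigroup. In \cite{FPTT} the condition is reached through a chain of Fokker--Planck equations. That chain can be shortened to a change of variable, but the real difficulty lies in the Bakry--\'Emery theorem. Nor can it be avoided by rough estimates: already for $\alpha=2$, the inequality yields that of Gross, with its sharp constant, after rescaling and letting $\beta\to\infty$ \cite{BL09}. For uniformly convex potentials the semigroup can be replaced by the Pr\'ekopa--Leindler inequality and a limiting argument \cite{BL00}, or by mass transport, as shown by Cordero-Erausquin \cite{CE}.

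We show that one-variable calculus is enough. The transport proof compares a density $g$ with $v=\phi^2g$ by giving them the same mass and solving the differential equation $g(T)\,T'=v$. We give them the same \emph{maximum} and solve instead
\[
g(T)=v .
\]
There is then no Jacobian to estimate, and $T$ is never differentiated. All we need to know about $T$, besides its definition, is the identity $-\int Tv'=1$, which computes the area under the graph of $g$ by horizontal slices.

The ingredients have a history. Cutting the line at a maximum point, and integrating an exact derivative on each side, is the method of Sz.-Nagy \cite{Nagy} for sharp interpolation inequalities. Pearson \cite{Pea} derived from those inequalities a logarithmic Sobolev inequality on the line, by a differentiation argument. Equalizing maxima before comparing level sets is familiar from the one-dimensional Pr\'ekopa--Leindler inequality \cite{BrL}. A proof of the Gaussian inequality by the calculus of variations is due to Adams and Clarke \cite{AC}. Our use of Taylor's formula followed by the completion of a square is the same as in \cite{CE}. What appears to be new is that matching heights can take the place of transport in that computation.

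Section \ref{sec:general} contains the argument for a general weight under a convexity condition. In Section \ref{sec:heavy} we check this condition for Cauchy-type and inverse Gamma densities.

\section{A logarithmic Sobolev inequality with weight}\label{sec:general}

The following statement is a one-dimensional case of the Bakry--\'Emery criterion. Our contribution is its proof.

\begin{thm}[Log--Sobolev with weight]\label{general}
Let $X$ have a smooth positive density $f$ on an open interval $\MI\subseteq\R$. Let $\sigma$ be a smooth positive function on $\MI$ such that $\sigma f$ tends to zero at both ends of $\MI$, and suppose that $V=-\log(\sigma f)$ satisfies
\begin{equation}\label{convex}
\sigma(\sigma V')'\ge\rho\quad\text{on }\MI
\end{equation}
for a constant $\rho>0$. Then \eqref{LS} holds with $w=\sigma^2$ for every bounded $\phi\in C^1(\MI)$.
\end{thm}

\begin{proof}
As in \cite{FPTT}, we use the variable $y$ defined by $dy=dx/\sigma(x)$, which ranges over an interval $(a,b)$. Put $W(y(x))=V(x)$. The density of $y(X)$ is $g=e^{-W}$, and it tends to zero at $a$ and $b$. Since $d/dy=\sigma\,d/dx$, condition \eqref{convex} says that $W''\ge\rho$. Regarding $\phi$ as a function of $y$, and setting
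\[
v=\phi^2g,\qquad \mu=\int_a^b v\,dy,
\]
we have to show that
\begin{equation}\label{goal}
\int_a^b v\log\phi^2\,dy-\mu\log\mu\le\frac2\rho\int_a^b(\phi')^2g\,dy .
\end{equation}
We may assume $\phi>0$: otherwise use $\sqrt{\phi^2+\varepsilon}$, whose derivative is at most $|\phi'|$ in modulus, and let $\varepsilon\to0$ by bounded convergence. The function $v$ tends to zero at both ends, so it has a maximum point $y_0$. Both sides of \eqref{goal} are homogeneous of degree two in $\phi$, so we may also assume
\[
\max v=\max g=:M .
\]

\emph{Matching heights.} By strict convexity of $W$, the density $g$ increases strictly from $0$ to $M$ and then decreases strictly to $0$. Place the origin at its maximum point, and let $\tau_-\le0\le\tau_+$ be the inverses of its two branches, which are continuous on $(0,M]$. Define
\[
T(y)=\begin{cases}\tau_-(v(y)) & y\le y_0,\\ \tau_+(v(y)) & y\ge y_0,\end{cases}
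\qquad\text{so that}\quad g(T)=v .
\]
On each side of $y_0$ we substitute $s=v(y)$. This is the chain rule for a primitive of $\tau_\pm$, so $v$ need not be monotone. We obtain, as an improper integral,
\[
-\int_a^b Tv'\,dy=\int_0^M\big(\tau_+(s)-\tau_-(s)\big)\,ds=1,
\]
because the middle term is the area under the graph of $g$. Moreover $\int_a^b yv'\,dy=-\mu$ by parts, since $yv$ tends to zero at both ends (at an infinite end, use $g\le Me^{-\rho y^2/2}$). Hence
\begin{equation}\label{area}
\int_a^b(y-T)\,v'\,dy=1-\mu\ge-\mu\log\mu .
\end{equation}

\emph{A pointwise bound.} Since $\phi^2=g(T)/g(y)$, Taylor's formula gives
\[
\log\phi^2=W(y)-W(T)\le W'(y)(y-T)-\frac\rho2(y-T)^2 .
\]
Multiply by $v$, add $(y-T)v'$, and use $v'+W'v=2\phi\phi'g$. The result is
\begin{equation}\label{point}
v\log\phi^2+(y-T)v'\le\Big[2\phi'\phi\,(y-T)-\frac\rho2\,\phi^2(y-T)^2\Big]g\le\frac2\rho(\phi')^2g ,
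\end{equation}
where the last step completes the square. The function $v\log\phi^2$ is integrable because $\phi$ is bounded. Integrating \eqref{point} and using \eqref{area}, we get \eqref{goal}.
\end{proof}

\begin{rem}
The closest earlier proof is the one-dimensional case of \cite{CE}. There $T$ is built by inverting a distribution function, and $\log\phi^2$ contains the extra term $\log T'$. This term is bounded by $T'-1$ and integrated by parts, which requires regularity of $T$ and control of $Tv$ at the ends of the interval. These steps are absent above, where $T(y)$ depends only on the number $v(y)$ and on the side of $y_0$ on which $y$ lies. The inequality of Gross on the line is not an input either: it is the case $\sigma=1$, $V''=1$.
\end{rem}

\section{Logarithmic Sobolev inequalities for two heavy tailed families}\label{sec:heavy}

It remains to check \eqref{convex}. For both families the constant comes from the weighted inequality between arithmetic and geometric means, in the form
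\begin{equation}\label{amgm}
A\,t^{1-\theta}+B\,t^{-\theta}\ge\Big(\frac A\theta\Big)^{\theta}\Big(\frac B{1-\theta}\Big)^{1-\theta},\qquad A,B,t>0,\quad 0<\theta<1 .
\end{equation}

\subsection{Log--Sobolev with weight for Cauchy--type densities}

We come to the main result, which contains \cite[Theorem 7]{FPTT}.

\begin{thm}[Log--Sobolev for Cauchy--type densities]\label{cauchy}
Let $X$ have the density \eqref{cau}, with $\beta>1/2$, and let $1<\alpha<2\beta$. Every bounded $\phi\in C^1(\R)$ satisfies
\begin{equation}\label{main}
\Ent\left[\phi^2(X)\right]\le\frac2{\rho_{\beta,\alpha}}\,E\left\{(1+X^2)^\alpha[\phi'(X)]^2\right\},
\end{equation}
where
\begin{equation}\label{rho}
\rho_{\beta,\alpha}=\begin{cases}(2\beta-\alpha)\left(\dfrac{\alpha-1}{2-\alpha}\right)^{3-2\alpha} & 1<\alpha<\frac32,\\[2mm] 2\beta-\alpha & \alpha\ge\frac32 .\end{cases}
\end{equation}
\end{thm}

\begin{proof}
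For $3/2\le\alpha<2\beta$ the right-hand side of \eqref{main} is nondecreasing in $\alpha$, so it suffices to treat $\alpha\le3/2$. Put $u=1+x^2$ and $\sigma=u^{\alpha/2}$. Then $\sigma f_\beta=C_\beta u^{-(2\beta-\alpha)/2}$ tends to zero at $\pm\infty$, and
\begin{align*}
\sigma V'&=(2\beta-\alpha)\,x\,u^{\alpha/2-1},\\
\sigma(\sigma V')'&=(2\beta-\alpha)\left[(\alpha-1)u^{\alpha-1}+(2-\alpha)u^{\alpha-2}\right].
\end{align*}
By \eqref{amgm} with $\theta=2-\alpha$, the bracket is at least $\left(\frac{\alpha-1}{2-\alpha}\right)^{3-2\alpha}$, which equals $1$ at $\alpha=3/2$. Theorem \ref{general} gives \eqref{main}.
\end{proof}

\begin{rem}
The restriction $\alpha<\beta$ in \cite{FPTT} comes from requiring a positive drift parameter in a Fokker--Planck equation, and plays no role here. In particular, Theorem \ref{cauchy} covers the classical Cauchy density, $\beta=1$, for $1<\alpha<2$.
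\end{rem}

\begin{rem}
Huguet's one-dimensional inequality \cite[Corollary 3.3]{Hug} follows in the same way. Let $k=2\beta-1>0$ and $\ell=1+1/k+\log u$, and take his weight $\sigma^2=u\ell$. Then $\sigma f_\beta$ tends to zero at $\pm\infty$. Since $k\ell-1\ge k$, we have
\[
\sigma V'=\frac{x\,(k\ell-1)}{\sqrt{u\ell}},\qquad
\sigma(\sigma V')'=\frac{k\ell-1+x^2(k+1/\ell)}{1+x^2}\ge k .
\]
Thus $f_\beta$ satisfies \eqref{LS} with $w=u\ell$ and $\rho=2\beta-1$.
\end{rem}

\subsection{Log--Sobolev with weight for inverse Gamma densities}

The second family consists of the probability densities
\begin{equation}\label{inv}
h_{\beta,m}(x)=C_{\beta,m}\,x^{-2\beta}e^{-m/x},\qquad x>0,\quad\beta>\frac12,\quad m>0 .
\end{equation}
For $\alpha<\beta$ the next statement is \cite[Theorem 9]{FPTT}, and goes back to \cite{FPTT20}.

\begin{thm}[Log--Sobolev for inverse Gamma densities]\label{gamma}
Let $X$ have the density \eqref{inv}, and let $1<\alpha\le3/2$ with $\alpha<2\beta$. Every bounded $\phi\in C^1(0,\infty)$ satisfies
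\[
\Ent\left[\phi^2(X)\right]\le\frac2{\rho_{\beta,\alpha,m}}\,E\left\{X^{2\alpha}[\phi'(X)]^2\right\},
\]
where
\[
\rho_{\beta,\alpha,m}=\begin{cases}\dfrac12\left(\dfrac{2\beta-\alpha}{\frac32-\alpha}\right)^{3-2\alpha}\big(m(2-\alpha)\big)^{2\alpha-2}(\alpha-1)^{5-4\alpha} & 1<\alpha<\frac32,\\[3mm] \dfrac m2 & \alpha=\frac32 .\end{cases}
\]
\end{thm}

\begin{proof}
Take $\sigma=x^\alpha$. Then $\sigma h_{\beta,m}$ tends to zero at $0$ and at $+\infty$, and $V=(2\beta-\alpha)\log x+m/x$ up to a constant. Therefore
\[
\sigma(\sigma V')'=(2\beta-\alpha)(\alpha-1)\,x^{2\alpha-2}+m(2-\alpha)\,x^{2\alpha-3}.
\]
If $\alpha=3/2$, this is at least $m/2$. If $\alpha<3/2$, inequality \eqref{amgm} with $\theta=3-2\alpha$ bounds it below by
\[
\left(\frac{(2\beta-\alpha)(\alpha-1)}{3-2\alpha}\right)^{3-2\alpha}\left(\frac{m(2-\alpha)}{2\alpha-2}\right)^{2\alpha-2}=\rho_{\beta,\alpha,m}.
\]
In both cases Theorem \ref{general} applies.
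\end{proof}

\section{Conclusions}

The two logarithmic Sobolev inequalities of \cite{FPTT} follow, with their constants, from the area identity in \eqref{area} and the pointwise bound \eqref{point}. The simplification comes from normalizing the maximum of $\phi^2g$ rather than its mass, since the resulting error in the mass is absorbed by the numerical inequality $-\mu\log\mu\le1-\mu$. The argument is one-dimensional, as it relies on the two monotone branches of $g$. We make no claim that the constants in Theorems \ref{cauchy} and \ref{gamma} are optimal.

\begin{thebibliography}{99}

\bibitem{AC} R.~A. Adams and F.~H. Clarke, Gross's logarithmic Sobolev inequality: a simple proof, \emph{Amer. J. Math.} \textbf{101} (1979), 1265--1269.

\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives, in \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, Springer, 1985, 177--206.

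\bibitem{BL00} S.~G. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} \textbf{10} (2000), 1028--1052.

\bibitem{BL09} S.~G. Bobkov and M. Ledoux, Weighted Poincar\'e-type inequalities for Cauchy and other convex measures, \emph{Ann. Probab.} \textbf{37} (2009), 403--427.

\bibitem{BrL} H.~J. Brascamp and E.~H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} \textbf{22} (1976), 366--389.

\bibitem{CGW} P. Cattiaux, A. Guillin and L. Wu, Some remarks on weighted logarithmic Sobolev inequality, \emph{Indiana Univ. Math. J.} \textbf{60} (2011), 1885--1904.

\bibitem{CE} D. Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, \emph{Arch. Ration. Mech. Anal.} \textbf{161} (2002), 257--269.

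\bibitem{FPTT20} G. Furioli, A. Pulvirenti, E. Terraneo and G. Toscani, Non-Maxwellian kinetic equations modeling the dynamics of wealth distribution, \emph{Math. Models Methods Appl. Sci.} \textbf{30} (2020), 685--725.

\bibitem{FPTT} G. Furioli, A. Pulvirenti, E. Terraneo and G. Toscani, Fokker--Planck equations and one-dimensional functional inequalities for heavy tailed densities, arXiv:2011.01610 (2020).

\bibitem{Gro} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} \textbf{97} (1975), 1061--1083.

\bibitem{Hug} B. Huguet, Logarithmic Sobolev inequalities for generalised Cauchy measures, arXiv:2411.17239 (2024).

\bibitem{Pea} J.~M. Pearson, A logarithmic Sobolev inequality on the real line, \emph{Proc. Amer. Math. Soc.} \textbf{125} (1997), 3339--3345.

\bibitem{Sau} A. Saumard, Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one, arXiv:1804.03926 (2018).

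\bibitem{Nagy} B. Sz.-Nagy, \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung, \emph{Acta Sci. Math. (Szeged)} \textbf{10} (1941), 64--74.

\end{thebibliography}

\end{document}
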